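\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}

\def\EE{\mathsf{E}}
\def\MM{\mathsf{M}}
\def\NN{\mathsf{N}}
\def\RR{\mathbb{R}}
\def\Sim{\mathbb{S}}
\def\bX{{\bf X}}
\def\bA{{\bf A}}
\def\bY{{\bf Y}}
\def\cD{{\cal D}}
\def\cL{{\cal L}}

\begin{document}

\title{The exact size of continuously selected mixtures\\ in constrained Markov decision processes with a cemetery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}.
We study total cost problems with $J$ constraints for a Markov decision process (MDP) with a Borel state space, a cemetery, a compact action space and a weakly continuous transition probability. The costs are nonnegative and lower semicontinuous, possibly infinite, and every strategy with an infinite occupation measure is assumed to have some infinite total cost. Piunovskiy and Zhang showed that such a problem, if its value is finite, is solved by a mixture of $J+1$ deterministic stationary strategies. We show that this number cannot in general be kept when the solution has to vary continuously with the data. Let the costs (in the uniform distance) and the constraint levels depend continuously on a parameter from an $m$-dimensional compact metric space. For every MDP of this kind, the least number of components that always suffices for a weakly continuous family of $\varepsilon$-optimal, $\varepsilon$-feasible mixtures is exactly $1+\min\{J+m,b\}$. Here $b$ is the supremum of the finite numbers of randomizations that can be made without closing a loop. If the parameter acts on the dynamics, then there is no such bound: in an example with one parameter and two actions, a fixed randomized strategy is always optimal, but no continuous family of finite occupation measures consists of finite or countable mixtures.

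\bigskip
\par\noindent\textbf{Keywords.} Markov decision process, Total cost, Occupation measure, Mixture, Continuous selection, Lower bound
\bigskip

\par\noindent{\bf AMS subject classification:} Primary 90C40; Secondary 90C31, 54C65

\section{Introduction}\label{sec1}

That a constrained Markov decision process (MDP) needs very little randomization was first seen in finite models, by counting the positive coordinates of a basic solution of a linear program, see \cite{altman,kall}. The convex analytic approach \cite{borkar} carried this fact over to infinite models. In its usual form it says that a problem with $J$ constraints is solved by a mixture of $J+1$ deterministic stationary strategies: one of them is drawn at the start and then followed forever. For discounted and absorbing models, see \cite{FJN,FR,FS}. Piunovskiy and Zhang \cite[Theorem 2]{PZ} proved it for semicontinuous Borel models with a cemetery and nonnegative costs. There, the expected time to absorption may be infinite, provided that one of the total costs is then infinite, too.

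Several works describe the required randomization more closely. In atomless uniformly absorbing models with bounded costs one deterministic stationary strategy is enough \cite{FP,DPR1}. Dufour and Prieto-Rumeau \cite{DPR2} described the faces of the space of occupation measures of an absorbing model. In the uniformly absorbing case they also characterized the shortest mixture with a given performance vector. For nonstationary Borel models, L\'opez-Caro, Jonsson and Calvo-Fullana \cite{LJC} showed that an extreme optimal solution randomizes only at finitely many atoms, and that its number of extra actions equals the dimension of its minimal face. In these results the problem is fixed.

In the present paper we ask how far the theorem of Piunovskiy and Zhang can be improved, in two directions. First, for which models can $J+1$ be lowered? Second, can the mixture be chosen to depend continuously on the data? The second question arises whenever the costs are estimated or tuned; for the sensitivity of constrained MDPs in general, see \cite{AS}. Exact solutions can jump, so one has to allow an arbitrarily small error $\varepsilon$. If the data depend on $m$ parameters, then gluing local solutions by a partition of unity gives a continuous family with $(J+1)(m+1)$ components.

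Our main result answers both questions. For every model, the least number of components that suffices for all $m$-parameter families of costs and constraint levels satisfying the assumptions of \cite[Theorem 2]{PZ}, and for all $\varepsilon>0$, is
\begin{equation}\label{main}
1+\min\{J+m,\,b\}.
\end{equation}
The number $b\in\{0,1,\dots,\infty\}$ depends only on the dynamics and the initial distribution. It is the supremum of the finite numbers of extra actions that a stationary strategy can use without its occupation measure containing a loop, that is, a nonzero flow which never reaches the cemetery. The lower bound is Theorem \ref{t1}, and the upper bound is Theorem \ref{t2}. Thus, a parameter costs exactly as much as a constraint until $b$ is reached. Loops can make $b$ much smaller than in a discounted model: for a corridor with $n$ cells and exits at both ends, $b=1$, whereas any discounting gives $b=n$.

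Lack of absorption can also work in the opposite direction. Theorem \ref{t3} gives a two-action model in which the initial state runs over an interval and influences the dynamics. The theorem of Piunovskiy and Zhang applies at each initial state, yet there is no continuous family of finite, or even countable, mixtures with finite occupation measures.

Some of the ideas used below come from elsewhere. For $J=0$, the count $m+1$ reflects the Lebesgue covering theorem \cite{HW}. Topological obstructions of this type also underlie lower bounds in list replicable learning, see \cite{CMY}, and see \cite{ZCP} for list replicability in finite unconstrained MDPs. The upper bound for a single problem is an adaptation of the extreme point argument of Dubins \cite{dubins}, as used in \cite{DPR1,LJC}. The continuous selection of $b+1$ components uses the genericity argument of Bernard and Contreras \cite{BC}. For $b=0$ it is an MDP counterpart of Fryszkowski's continuous version of the Lyapunov theorem \cite{frysz}. We are not aware of an earlier occurrence of formula (\ref{main}) or of the bound $J+m+1$.

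Section \ref{sec2} introduces the model and the families of problems. Section \ref{sec3} defines $b$ and collects auxiliary statements. The lower bound, its sharpness and the example occupy Sections \ref{sec4}, \ref{sec5} and \ref{sec6}, and Section \ref{sec7} concludes. All the lemmas and theorems are proved in the appendix.

\section{Description of the model}\label{sec2}

The MDP is specified by the following objects.
\begin{itemize}
\item The state space is $\bX\cup\{\Delta\}$, where $\bX$ is a nonempty topological Borel space and the cemetery $\Delta$ is an isolated point.
\item The action space $\bA$ is a nonempty topological Borel space. We put $\bY:=\bX\times\bA$.
\item The transition probability $p(dy|x,a)$ is a stochastic kernel for which $\Delta$ is absorbing.
\item The initial distribution $P_0$ is a probability measure on $\bX$.
\end{itemize}
Strategies may be randomized and history-dependent. A stationary strategy is identified with a stochastic kernel $\sigma(da|x)$, and a deterministic stationary one with a measurable mapping $\varphi:\bX\to\bA$. The occupation measure of a strategy $\sigma$ is
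$$\MM^\sigma(\Gamma):=\EE^\sigma_{P_0}\Big[\sum_{n=0}^\infty I\{(X_n,A_{n+1})\in\Gamma\}\Big],\qquad\Gamma\in{\cal B}(\bY).$$
We write $\cD$ for the set of all occupation measures and $\cD^f$ for the set of the finite ones.

For a measure or a finite signed measure $\MM$ on $\bY$, we denote by $\MM(f)$ the integral of $f$, by $\MM_\bX$ the marginal on $\bX$, and by $\MM p$ the measure $\int_\bY p(\cdot|x,a)\MM(dx\times da)$ restricted to $\bX$. Finite measures carry the weak topology generated by bounded continuous functions. The simplex of probability vectors in $\RR^L$ is $\Sim_L$. The following condition is assumed throughout.

\begin{condition}\label{c1}
The space $\bA$ is compact; $\int_\bX f(y)p(dy|x,a)$ is continuous on $\bY$ for every bounded continuous $f$ on $\bX$; and $\cD^f\ne\emptyset$.
\end{condition}

Given cost functions $r_0,\dots,r_J$ and levels $d_1,\dots,d_J\in\RR$, where $J\ge0$, consider the problem
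\begin{equation}\label{prob}
\mbox{Minimize over }\MM\in\cD:\quad\MM(r_0)\qquad\mbox{subject to}\quad\MM(r_j)\le d_j,\quad j=1,\dots,J.
\end{equation}
Its optimal value is denoted by $d_0$.

\begin{definition}[Admissible problem]\label{d1}
Problem (\ref{prob}) is admissible if the functions $r_j:\bY\to[0,\infty]$ are lower semicontinuous, some feasible $\MM$ has $\MM(r_0)<\infty$, and $\sum_{j=0}^J\MM(r_j)=\infty$ for all $\MM\in\cD\setminus\cD^f$. An $\varepsilon$-solution is a measure $\MM\in\cD$ with $\MM(r_j)\le d_j+\varepsilon$ for $j=0,1,\dots,J$. The Slater condition holds if some $\MM\in\cD$ with $\MM(r_0)<\infty$ satisfies all the constraints strictly.
\end{definition}

Condition \ref{c1} and admissibility are the assumptions of \cite[Theorem 2]{PZ}. Every $\varepsilon$-solution of an admissible problem is a finite measure.

\begin{definition}[Mixture]\label{d2}
A $k$-mixture is a convex combination of at most $k$ finite occupation measures of deterministic stationary strategies.
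\end{definition}

For $[0,\infty]$-valued functions put $\|r-r'\|:=\inf\{\delta\ge0:~r\le r'+\delta,~r'\le r+\delta\}$. Recall that a compact metric space has dimension at most $m$ if it has arbitrarily fine finite open covers in which no point belongs to more than $m+1$ sets. Compact subsets of $\RR^m$ have this property.

\begin{definition}[Family of problems]\label{d3}
An $m$-parameter family consists of a nonempty compact metric space $\Theta$ of dimension at most $m$ and, for each $\theta\in\Theta$, an admissible problem with costs $r^\theta_j$ and levels $d_j(\theta)$. The functions $d_1,\dots,d_J$ are continuous, and $\|r^\theta_j-r^{\theta'}_j\|$ is finite and tends to zero as $\theta'\to\theta$. An $\varepsilon$-selection is a weakly continuous mapping $\theta\mapsto\MM_\theta$ such that each $\MM_\theta$ is an $\varepsilon$-solution of the problem with parameter $\theta$.
\end{definition}

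Let $K(J,m)$ be the least $k$ such that, in the given MDP, every $m$-parameter family with $J$ constraints has, for every $\varepsilon>0$, an $\varepsilon$-selection consisting of $k$-mixtures. One cannot ask for $\varepsilon=0$ here. In a one-step problem with two actions costing $\theta$ and $1-\theta$, the optimal solution jumps at $\theta=1/2$.

\section{Preliminaries}\label{sec3}

Known results are stated as propositions. Let $\cL$ be the set of all finite measures $\MM$ on $\bY$ satisfying
\begin{equation}\label{flow}
\MM_\bX=P_0+\MM p.
\end{equation}

\begin{proposition}\label{p1}
\begin{itemize}
\item[(a)] The set $\cD$ is closed under countable convex combinations, and $\cD^f\subseteq\cL$.
\item[(b)] Every sequence in $\cD$ has a subsequence $\{\MM_n\}$ for which there is $\MM\in\cD$ with $\MM(r)\le\liminf_n\MM_n(r)$ for all lower semicontinuous $r:\bY\to[0,\infty]$. In particular, every admissible problem has an optimal solution.
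\end{itemize}
\end{proposition}
\par\noindent\textit{Proof.} For (a), see \cite[\S\S3.5, 5.5]{DY} and \cite[Proposition 4]{PZ}. Part (b) holds because the space of strategic measures is compact and metrizable and the total costs are lower semicontinuous on it, see \cite{schal} and \cite[Proposition 1 and the proof of Lemma 1]{PZ}. A general $P_0$ reduces to the fixed initial state of \cite{PZ} by adding one isolated state. $\hfill\Box$

\begin{proposition}\label{p2}
Let $V$ be a finite concave function on an open convex subset of $\RR^n$. The set of points at which the superdifferential of $V$ has dimension at least $s$ has Hausdorff dimension at most $n-s$.
\end{proposition}
\par\noindent\textit{Proof.} See \cite{AK} or \cite{AAC}. $\hfill\Box$

\begin{definition}[Loop]\label{d4}
A finite signed measure $\NN$ on $\bY$ is balanced if $\NN_\bX=\NN p$. A loop is a nonzero nonnegative balanced measure. A measure $\MM\in\cL$ is loop-free if there is no loop $\NN\le\MM$.
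\end{definition}

\begin{definition}[Degree]\label{d5}
Let $\MM\in\cL$ be disintegrated as $\MM=\MM_\bX\otimes\sigma$. Suppose there are a finite set $\bX_0$ of atoms of $\MM_\bX$ and a measurable mapping $\varphi$ such that $\sigma(\cdot|x)=\delta_{\varphi(x)}$ for $\MM_\bX$-almost all $x\notin\bX_0$, and $\sigma(\cdot|x)$ has a finite support $\bA_x$ for each $x\in\bX_0$. Then
$$\deg\MM:=\sum_{x\in\bX_0}(|\bA_x|-1),\qquad S(\MM):=\{(x,\varphi(x)):~x\notin\bX_0\}\cup\{(x,a):~x\in\bX_0,~a\in\bA_x\},$$
where any version of $\varphi$ may be fixed. Otherwise $\deg\MM:=\infty$. Finally,
$$b:=\sup\{\deg\MM:~\MM\in\cL\mbox{ is loop-free},~\deg\MM<\infty\}.$$
\end{definition}

For $\MM\in\cL$, introduce
$$F(\MM):=\{\MM'\in\cL:~\MM'\le c\MM\mbox{ for some }c\},\qquad T(\MM):=\{\NN\mbox{ balanced}:~|\NN|\le c\MM\mbox{ for some }c\}.$$
In absorbing models these are the face generated by an occupation measure $\MM$ and the linear space parallel to it, see \cite[Proposition 3.2]{DPR2}. Part (b) of the next lemma is analogous to the dimension count in \cite{LJC}.

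\begin{lemma}\label{l1}
Let $\MM=\MM_\bX\otimes\sigma\in\cL$ be loop-free.
\begin{itemize}
\item[(a)] $\MM=\MM^\sigma$ for any version of $\sigma$. All elements of $F(\MM)$ are loop-free, and $F(\MM)$ is a face of $\cD^f$.
\item[(b)] $\dim T(\MM)=\deg\MM$.
\item[(c)] Suppose $n:=\deg\MM<\infty$. Then $F(\MM)$ is an $n$-dimensional polytope, whose vertices are its elements of the form $\MM^\varphi$. In particular, $\MM$ is an $(n+1)$-mixture. The polytope contains measures of each degree $0,1,\dots,n$, and it contains every $\MM'\in\cD^f$ concentrated on $S(\MM)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l2}
Let a finite measure $\MM$ be concentrated on a Borel set $S\subseteq\bY$. There is a lower semicontinuous $w:\bY\to[1,\infty]$ such that $\MM(w)<\infty$, $w=\infty$ outside $S$, and all the sets $\{\MM'\in\cL:~\MM'(w)\le c\}$, $c<\infty$, are compact and metrizable.
\end{lemma}

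\begin{lemma}\label{l3}
Every admissible problem with $J$ constraints has an optimal solution which is loop-free and has degree at most $J$.
\end{lemma}

With $J=0$ and $r_0\equiv1$, Lemma \ref{l3} shows that the supremum defining $b$ is taken over a nonempty set.

\section{Lower bound on the number of strategies}\label{sec4}

The first main result holds in every MDP satisfying Condition \ref{c1}. Only the costs and the levels are constructed.

\begin{theorem}\label{t1}
Let $n$ be an integer with $1\le n\le\min\{J+m,b\}$. There are $\varepsilon>0$ and an $m$-parameter family with $J$ constraints having properties (a) and (b) below. In this family, $\Theta$ is a Euclidean ball (a point if $n\le J$), the Slater condition holds, and only $r_0^\theta$ depends on $\theta$, affinely.
\begin{itemize}
\item[(a)] For every $\varepsilon$-selection there is $\theta^*$ such that $\MM_{\theta^*}$ is not an $n$-mixture.
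\item[(b)] Let a finite mixture which is an $\varepsilon$-solution be assigned to each $\theta$ in an arbitrary, possibly discontinuous, way. Then there is $\theta^*$ such that, in every neighbourhood of $\theta^*$, the assigned mixtures together use at least $n+1$ deterministic stationary strategies.
\end{itemize}
If $\bX$ and $\bA$ are finite, then a family with property (a) can be chosen with real-valued costs.
\end{theorem}

In (a), only the occupation measure has to be continuous. Nothing is required of the weights or of the components. Part (b) shows that giving up continuity does not remove the obstacle: $n+1$ strategies must be kept available if $\theta$ is known only up to an arbitrarily small error.

In the proof, the costs confine the solution to an $n$-dimensional face. The constraints and the objective fix up to $J$ coordinates on that face. The parameter pushes the remaining coordinates in all directions, so that a continuous selection is forced through a region containing no $n$-mixtures. The absence of loops allows all this to be done with nonnegative costs.

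\section{Sharpness of the lower bound}\label{sec5}

The two terms of the minimum in (\ref{main}) require different arguments. The first is a version of the Carath\'eodory theorem with parameters. Inequalities between vectors are componentwise.

\begin{lemma}\label{l4}
Let $\Theta$ be a compact metric space of dimension at most $m$, and let $z_1,\dots,z_L:\Theta\to\RR^{J+1}$ be continuous. Suppose that, for each $\theta$, some convex combination of the vectors $z_l(\theta)$ is nonpositive. Then for every $\eta>0$ there is a continuous $\beta:\Theta\to\Sim_L$ such that, for each $\theta$, at most $J+m+1$ components of $\beta(\theta)$ are nonzero and $\sum_l\beta_l(\theta)z_l(\theta)\le(\eta,\dots,\eta)$.
\end{lemma}

The second removes, in a continuous way, the loops and all the randomization in excess of $b$.

\begin{lemma}\label{l5}
Suppose $b<\infty$. Let $c_1,\dots,c_q:\bY\to[0,\infty]$ be lower semicontinuous and integrable with respect to $\MM_1,\dots,\MM_L\in\cD^f$. For every $\eta>0$ there is a weakly continuous mapping $\alpha\mapsto\hat\MM_\alpha$ from $\Sim_L$ to the loop-free measures of degree at most $b$ such that
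$$\hat\MM_\alpha(c_i)\le\sum_{l=1}^L\alpha_l\MM_l(c_i)+\eta,\qquad i=1,\dots,q.$$
\end{lemma}

\begin{theorem}\label{t2}
Consider an $m$-parameter family with $J$ constraints, and let $\varepsilon>0$.
\begin{itemize}
\item[(a)] There is an $\varepsilon$-selection $\MM_\theta=\sum_{l=1}^L\beta_l(\theta)\MM^{\varphi_l}$ with a fixed list of measures $\MM^{\varphi_l}\in\cD^f$ and a continuous $\beta:\Theta\to\Sim_L$, such that at most $J+m+1$ weights are nonzero at each $\theta$.
\item[(b)] If $b<\infty$, then there is an $\varepsilon$-selection consisting of $(b+1)$-mixtures.
\end{itemize}
If the Slater condition holds for every $\theta$, then both selections can be chosen to satisfy the constraints exactly.
\end{theorem}

\begin{corollary}\label{cor1}
Under Condition \ref{c1}, $K(J,m)=1+\min\{J+m,b\}$ for all $J,m\ge0$. Moreover, $1+\min\{J,b\}$ is the least $k$ such that every admissible problem with $J$ constraints has an optimal $k$-mixture.
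\end{corollary}
\par\noindent\textit{Proof.} The first assertion combines Theorems \ref{t1} and \ref{t2}. The second follows from Lemmas \ref{l1}(c) and \ref{l3}, and from Theorem \ref{t1} with $m=0$. $\hfill\Box$

\medskip
Let us compute $b$ in three cases.

Suppose $\bX$ and $\bA$ are finite, $P_0$ charges every state and $\cD=\cD^f$. There are no loops, because the stationary strategy obtained by disintegrating a loop would never leave the states charged by it. Hence $b=|\bX|(|\bA|-1)$, the degree attained by choosing actions uniformly.

Next, consider the corridor $\bX=\{1,\dots,n\}$ with $\bA=\{-1,+1\}$ and uniform $P_0$. Action $a$ leads from $x$ to $x+a$, and the points $0$ and $n+1$ are identified with $\Delta$. A measure charging both $(x,+1)$ and $(x+1,-1)$ contains a loop. Therefore, a loop-free measure which charges $(x,+1)$ uses only the action $+1$ to the right of $x$, and it randomizes in at most one state. Tossing a coin at one state and moving away from that state elsewhere creates no loop. So $b=1$, and two strategies suffice for all $J$ and $m$. With any positive killing probability at each step, the previous case applies and $b=n$.

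Finally, if $P_0$ and all the measures $p(\cdot|x,a)$ have no atoms in $\bX$, then $b=0$ by (\ref{flow}). Theorem \ref{t2}(b) then gives $\varepsilon$-selections consisting of occupation measures of single deterministic stationary strategies, although the model need not be absorbing. If the transitions are atomless but $P_0=\delta_{x_0}$, then $b\le|\bA|-1$. For instance, two strategies suffice for the constrained stopping of an uncontrolled chain with atomless transitions.

\section{Dependence on the initial state}\label{sec6}

Lemma \ref{l4} does not depend on where the parameter enters the model, as long as the total costs of the strategies being mixed are finite and continuous in it. Without absorption, a change of the dynamics can destroy this property for all deterministic stationary strategies at once.

Let ${\bf W}$ be the discrete set of finite words in the letters $0$ and $1$, including the empty word $\emptyset$. Put $\bX:=[0,1]\times{\bf W}$, $\bA:=\{0,1\}$ and
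$$q_{n,0}(\theta):=\cos^2(n\theta),\qquad q_{n,1}(\theta):=\sin^2(n\theta).$$
In the state $(\theta,\omega)$, where $\omega$ has length $n$, action $a$ leads to each of $(\theta,\omega a)$ and $\Delta$ with probability $q_{n,a}(\theta)/2$. Otherwise the state does not change. Write $\MM^\sigma_\theta$ and $\cD^f_\theta$ for the objects corresponding to the initial state $(\theta,\emptyset)$.

If the actions are chosen by tossing a fair coin, then absorption has probability $1/4$ at each step. The resulting occupation measure has mass $4$ and is weakly continuous in $\theta$. Thus, Condition \ref{c1} holds, the problem with $r_0\equiv0$, $r_1\equiv1$, $d_1=4$ is admissible, and the coin is optimal for every $\theta$. By \cite[Theorem 2]{PZ}, there is also an optimal $2$-mixture for every $\theta$.

\begin{theorem}\label{t3}
In this MDP, let $\theta\mapsto\MM_\theta\in\cD^f_\theta$ be any weakly continuous mapping on $[0,1]$. For all $\theta$ outside a set of the first category, there are no $t>0$ and deterministic stationary strategy $\varphi$ with $t\MM^\varphi_\theta\le\MM_\theta$. For these $\theta$, the measure $\MM_\theta$ is therefore not a finite or countable convex combination of measures $\MM^\varphi_\theta$.
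\end{theorem}

\section{Conclusion}\label{sec7}

Under the assumptions of \cite[Theorem 2]{PZ}, the number $J+1$ can be lowered in a given model to $1+\min\{J,b\}$, and no further. If approximate solutions are to depend continuously on $m$ parameters of the costs and levels, the exact number becomes $1+\min\{J+m,b\}$. For a parameter which acts on the dynamics, those assumptions yield no bound at all.

\section{Appendix}

\par\noindent\textit{Proof of Lemma \ref{l1}.} Put $\mu:=\MM_\bX$, and let $P(dy|x):=\int_\bA p(dy|x,a)\sigma(da|x)$ be the substochastic kernel on $\bX$ corresponding to $\sigma$.

(a) Iterating $\mu=P_0+\mu P$ gives $\mu\ge\sum_{i\ge0}P_0P^i=\MM^\sigma_\bX$, so $\MM\ge\MM^\sigma$. Both measures belong to $\cL$. Their difference is nonnegative, balanced and at most $\MM$, hence zero. If a loop $\NN$ satisfies $\NN\le\MM'\le c\MM$, then $\NN/c\le\MM$, which is impossible. Thus, all elements of $F(\MM)$ are loop-free and belong to $\cD^f$. The face property is clear from the definition of $F(\MM)$.

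(b) Let $\Xi$ be the space of signed measures $\xi$ with $\xi_\bX=0$ and $|\xi|\le c\MM$ for some $c$. The linear mapping $\NN\mapsto\NN-\NN_\bX\otimes\sigma$ sends $T(\MM)$ to $\Xi$. If $\NN$ is in its kernel, then $\NN_\bX=\NN_\bX P^k$, and so $|\NN_\bX|\le c\mu P^k$ for all $k$. By (a), $\mu P^k(\bX)=\sum_{i\ge k}P_0P^i(\bX)\to0$. Hence the mapping is injective.

Put $\mu_k:=\sum_{i<k}P_0P^i$ and $B_k:=\{d\mu_k/d\mu\ge1/2\}$. These sets increase to $\bX$ up to $\mu$-null sets. Let $\xi\in\Xi$, $|\xi|\le c\MM$, be concentrated on $B_k\times\bA$. Then $|\xi|\le2c\mu_k\otimes\sigma$, and $\lambda:=\sum_{i\ge0}(\xi p)P^i$ satisfies
$$|\lambda|\le2c\sum_{i\ge1}\mu_kP^i\le2ck\mu.$$
The measure $\xi+\lambda\otimes\sigma$ belongs to $T(\MM)$ and is mapped to $\xi$. Now take any finite linearly independent set in $\Xi$. The restrictions of its elements to $B_k\times\bA$ belong to $\Xi$ and converge to these elements in total variation. They are therefore independent for large $k$. This proves $\dim T(\MM)=\dim\Xi$.

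If $\deg\MM<\infty$, then an element of $\Xi$ vanishes outside $\bX_0\times\bA$, and at each $x\in\bX_0$ it is an arbitrary signed measure on $\bA_x$ of total mass zero. So $\dim\Xi=\deg\MM$.

Conversely, let $\dim\Xi<\infty$. Take a countable base $\{\Gamma_i\}$ of $\bA$ and put $E_i:=\{x:~0<\sigma(\Gamma_i|x)<1\}$. The measure $\sigma(\cdot|x)$ is Dirac outside $E:=\bigcup_iE_i$. For $B\subseteq E_i$ with $\mu(B)>0$, the density $I\{x\in B\}(I\{a\in\Gamma_i\}-\sigma(\Gamma_i|x))$ with respect to $\MM$ defines a nonzero element of $\Xi$. Hence $E$ does not contain infinitely many disjoint sets of positive measure. As $\bX$ is a Borel space, the restriction of $\mu$ to $E$ is concentrated on finitely many points. At each of these atoms, $\sigma(\cdot|x)$ has finite support, since otherwise the bounded functions with $\sigma(\cdot|x)$-mean zero would give an infinite-dimensional subspace of $\Xi$. Thus $\deg\MM<\infty$.

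(c) The set $F(\MM)$ consists of the nonnegative elements of the $n$-dimensional affine space $\MM+T(\MM)$. It is closed and convex, with $\MM$ in its relative interior. The direction of a ray in $F(\MM)$ would be a loop dominated by a multiple of $\MM$, so $F(\MM)$ is compact.

For $\MM'\in F(\MM)$, the set $F(\MM')$ is the face of $F(\MM)$ having $\MM'$ in its relative interior. By (b), its dimension is $\deg\MM'$. So the extreme points are the elements of degree zero, which by (a) are the elements of the form $\MM^{\varphi'}$. Here one may take $\varphi'=\varphi$ outside $\bX_0$ and $\varphi'(x)\in\bA_x$ on $\bX_0$, which leaves finitely many possibilities. Hence $F(\MM)$ is a polytope, and the Carath\'eodory theorem shows that $\MM$ is an $(n+1)$-mixture. The polytope has faces of each dimension $0,\dots,n$, whose relative interior points have the corresponding degrees.

Finally, let $\MM'\in\cD^f$ be concentrated on $S(\MM)$, and put $Q(dy|x):=I\{x\notin\bX_0\}p(dy|x,\varphi(x))$. Under a strategy generating $\MM'$, the laws $\gamma^i$ of $(X_i,A_{i+1})$, restricted to $\bY$, satisfy $\gamma^{i+1}_\bX=\gamma^i_\bX Q+(\gamma^i|_{\bX_0\times\bA})p$. Iterating and summing over $i$, we obtain
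$$\MM'_\bX=\big(P_0+(\MM'|_{\bX_0\times\bA})p\big)\sum_{k\ge0}Q^k.$$
The same formula holds for $\MM$. The set $S(\MM)\cap(\bX_0\times\bA)$ is finite and $\MM$ charges each of its points, so $\MM'\le c\MM$ on $\bX_0\times\bA$ for some $c\ge1$. Therefore $\MM'_\bX\le c\MM_\bX$. Outside $\bX_0\times\bA$ both measures are concentrated on the graph of $\varphi$, and we conclude that $\MM'\le c\MM$. $\hfill\Box$

\bigskip
\par\noindent\textit{Proof of Lemma \ref{l2}.} Choose compact sets $C_1\subseteq C_2\subseteq\dots\subseteq S$ with $\MM(\bY\setminus C_k)\le2^{-k}$, and put $w:=1+\sum_kI_{\bY\setminus C_k}$. The sublevel sets of $w$ are compact, $\MM(w)<\infty$, and $w=\infty$ outside $S$. The measures with $\MM'(w)\le c$ form a bounded, tight and weakly closed set. It is compact by the Prokhorov theorem, and metrizable because $\bY$ is separable and metrizable. Testing (\ref{flow}) against bounded continuous functions and using Condition \ref{c1} shows that $\cL$ is weakly closed. $\hfill\Box$

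\bigskip
\par\noindent\textit{Proof of Lemma \ref{l3}.} Let $\MM^*$ be an optimal solution. It is finite; take $w$ for it from Lemma \ref{l2}. Minimize $\MM(w)$ over those $\MM\in\cL$ for which $\MM(r_j)\le\MM^*(r_j)$, $j=0,\dots,J$. The minimizers form a nonempty compact convex set, which has an extreme point $\MM$ by the Krein--Milman theorem. Subtracting a loop from $\MM$ would preserve the inequalities and decrease $\MM(w)$. So $\MM$ is loop-free, belongs to $\cD^f$, and is optimal.

Suppose $\dim T(\MM)>J$. Then there is a balanced $\NN\ne0$ with $|\NN|\le\MM$ and $\NN(r_j)=0$ for $j=1,\dots,J$. The measures $\MM\pm\NN\in F(\MM)\subseteq\cD^f$ are feasible, so $\NN(r_0)=0$ by optimality. Then $\NN(w)=0$ by the minimality of $\MM(w)$. Thus $\MM\pm\NN$ are minimizers, contrary to the choice of $\MM$. Lemma \ref{l1}(b) gives $\deg\MM\le J$. $\hfill\Box$

\bigskip
\par\noindent\textit{Proof of Theorem \ref{t1}.} By Lemma \ref{l1}(c), there is a loop-free $\MM$ of degree exactly $n$. Put $F:=F(\MM)$ and $T:=T(\MM)$, and take $w$ from Lemma \ref{l2} with $S=S(\MM)$. The function $\MM'\mapsto\MM'(w)$ is finite and affine on $F$. It is infinite on $\cD\setminus F$, by Lemma \ref{l1}(c) and because $w\ge1$.

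\underline{Step 1.} We show that every linear functional on $T$ has the form $\NN\mapsto\NN(g)$ with a nonnegative bounded continuous $g$. Such functionals form a convex cone in the finite-dimensional dual of $T$. If this cone is not the whole dual, it lies in a closed half-space. That is, some nonzero $\NN\in T$ satisfies $\NN(g)\ge0$ for all such $g$. Then $\NN$ is a loop dominated by a multiple of $\MM$, a contradiction.

Consequently, up to an additive constant, every affine function on $F$ equals $\MM'\mapsto\MM'(g)$ for one such $g$, and equals $\MM'\mapsto\MM'(w+g)$ for another.

\underline{Step 2.} We construct the family. Since $F$ is a face, an $n$-mixture in $F$ is a convex combination of at most $n$ vertices of $F$. These mixtures form a finite union $Z$ of polytopes of dimension at most $n-1$. Put $J':=\min\{J,n\}$ and $m':=n-J'\le m$. Take a relative interior point of $F$ outside $Z$ as the origin. Introduce affine coordinates $(s,t)\in\RR^{J'}\times\RR^{m'}$ on $\MM+T$, scaled so that
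$$B:=\{(s,t):~|s_j|\le1\mbox{ for all }j,~|t|\le1\}\subseteq F\setminus Z.$$
Let $\Theta$ be the closed unit ball of $\RR^{m'}$.

Below, all the functions $g$ are given by Step 1. For $j=1,\dots,J'$, choose $r_j:=w+g_j$ and $d_j$ so that $\MM'(r_j)-d_j=s_j$ on $F$. For $j>J'$, put $r_j:=0$ and $d_j:=1$. Choose $g_0$ and $g_i^\pm$ so that, on $F$ and up to additive constants, $\MM'(w+g_0)=-\sum_js_j$ and $\MM'(g_i^\pm)=\pm t_i$. Put
$$r_0^\theta:=w+g_0+\sum_{i=1}^{m'}\Big(\frac{1+\theta_i}2\,g_i^-+\frac{1-\theta_i}2\,g_i^+\Big).$$
On $F$, the objective equals $-\sum_js_j-\langle\theta,t\rangle$ plus a term depending only on $\theta$. Since $r_0^\theta\ge w\ge1$, the problems are admissible, and they form an $m$-parameter family. The point with all $s_j=-1$ and $t=0$ verifies the Slater condition.

Put $\varepsilon:=1/(4(n+1))$. Every $\varepsilon$-solution lies in $F$. Comparing it with the feasible point $(0,\theta)$, we see that it satisfies, with $\gamma=\varepsilon$,
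\begin{equation}\label{low}
s_j\le\gamma\quad(j=1,\dots,J'),\qquad\sum_js_j+\langle\theta,t\rangle\ge|\theta|^2-\gamma.
\end{equation}

\underline{Step 3.} We show that every continuous mapping $\theta\mapsto(s(\theta),t(\theta))$ satisfying (\ref{low}) with $\gamma=2\varepsilon$ takes a value in $B$. For $|\theta|=1$ we have
$$\langle\theta,t(\theta)\rangle\ge1-2(J'+1)\varepsilon>0.$$
Hence $t(\theta^*)=0$ for some $\theta^*$. Indeed, otherwise the Brouwer theorem would give a fixed point of $\theta\mapsto-t(\theta)/|t(\theta)|$, at which $|\theta|=1$ and $\langle\theta,t(\theta)\rangle<0$. (If $m'=0$, take the only point of $\Theta$.) At $\theta^*$, the inequalities (\ref{low}) give $-2J'\varepsilon\le s_j\le2\varepsilon$ for all $j$, as required.

The coordinates are weakly continuous on $F$ by Step 1, and $B\cap Z=\emptyset$. This proves (a).

\underline{Step 4.} Suppose (b) fails for an assignment $\theta\mapsto\MM_\theta$. By compactness, for all sufficiently small $\delta>0$, the mixtures assigned within any ball of radius $\delta$ together use at most $n$ strategies. Take such a $\delta$ with $\delta(2+\max_F|t|)\le\varepsilon$. Let $\{\chi_i\}$ be a finite continuous partition of unity with $\chi_i(\theta)=0$ for $|\theta-\theta_i|\ge\delta$. Then $\sum_i\chi_i(\theta)\MM_{\theta_i}$ is continuous in $\theta$, belongs to $Z$, and satisfies (\ref{low}) with $\gamma=2\varepsilon$. This contradicts Step 3.

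\underline{Step 5.} Let $\bX$ and $\bA$ be finite. We may take $w=1$ on the support $S_0$ of $\MM$ and $w=\infty$ elsewhere. In all the costs, replace this infinite value of $w$ by a number $\Lambda\ge1$. Nothing changes on $F$, so $(0,\theta)$ is still feasible. Hence, over all $\varepsilon$-solutions $\MM'$, the quantity $\MM'(S_0)+\Lambda\MM'(\bY\setminus S_0)$ is bounded independently of $\theta$ and $\Lambda$. Any limit point of such solutions as $\Lambda\to\infty$ belongs to $\cL$ and is concentrated on $S_0$, so it lies in $F$. Therefore, the distance from the $\varepsilon$-solutions to $F$ tends to zero uniformly.

Let $\pi$ be the Euclidean projection onto $F$. The costs with $\Lambda=1$ are bounded uniformly in $\theta$, do not exceed the actual costs, and agree with them on $F$. It follows that, for large $\Lambda$, the point $\pi(\MM')$ satisfies (\ref{low}) with $\gamma=2\varepsilon$ for every $\varepsilon$-solution $\MM'$. By Step 3, every $\varepsilon$-selection has $\pi(\MM_{\theta^*})\in B$ for some $\theta^*$. In a finite model the $n$-mixtures form a compact set, and it is disjoint from $B$. Thus, $\MM_{\theta^*}$ is not an $n$-mixture once $\Lambda$ is large enough. $\hfill\Box$

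\bigskip
\par\noindent\textit{Proof of Lemma \ref{l4}.} Put $\gamma:=\eta/5$ and $z:=(z_1,\dots,z_L)$. Cover $\Theta$ by finitely many nonempty open sets $U_i$, on each of which every coordinate of $z$ oscillates by at most $\gamma$, so that no point lies in more than $m+1$ of them. With a subordinate partition of unity $\{\chi_i\}$ and points $\theta_i\in U_i$, put $z'(\theta):=\sum_i\chi_i(\theta)z(\theta_i)$. The coordinates of $z'$ and $z$ differ by at most $\gamma$. The range of $z'$ lies in a finite union $\Pi$ of simplices of dimension at most $m$.

There is $u\in[0,\gamma]^L$ such that, for all $\zeta=(\zeta_1,\dots,\zeta_L)\in\Pi$ and $y\in\Sim_{J+1}$, no $J+m+2$ of the numbers $\langle y,\zeta_l\rangle+u_l$ coincide. Indeed, a coincidence at the indices $l_0,\dots,l_{J+m+1}$ places the vector $(u_{l_i}-u_{l_0})_{i\ge1}\in\RR^{J+m+1}$ in the image of $\Pi\times\Sim_{J+1}$ under a fixed polynomial mapping. Since $\Pi\times\Sim_{J+1}$ is a finite union of polytopes of dimension at most $J+m$, this image is Lebesgue null. So almost every $u$ is suitable.

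For each $\theta$, consider the function
$$G_\theta(\beta,y):=\sum_{l=1}^L\beta_l\big(\langle y,z'_l(\theta)\rangle+u_l\big)-\gamma|y|^2,\qquad\beta\in\Sim_L,~y\in\Sim_{J+1}.$$
It has a saddle point $(\beta^\theta,y(\theta))$, where $\beta$ minimizes and $y$ maximizes. The point $y(\theta)$ is the unique maximizer of the strictly concave function $\min_\beta G_\theta(\beta,\cdot)$, so it is continuous in $\theta$. The vector $\beta^\theta$ is concentrated on the set $I(\theta)$ of indices minimizing $\langle y(\theta),z'_l(\theta)\rangle+u_l$. By the choice of $u$, $|I(\theta)|\le J+m+1$. By continuity, each $\theta$ has an open neighbourhood $O_\theta$ on which $I(\cdot)\subseteq I(\theta)$.

Using the convex combination from the hypothesis, we see that the saddle value is at most $2\gamma$. Substituting the unit vectors for $y$ in $G_\theta(\beta^\theta,y)\le2\gamma$ shows that each coordinate of $\sum_l\beta^\theta_lz'_l(\theta)$ is at most $3\gamma$. Each coordinate of $\sum_l\beta^\theta_lz_l(\theta)$ is then at most $4\gamma$.

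Choose $\delta>0$ so that every open ball of radius $\delta$ lies in one of the sets $O_\theta$, and the coordinates of $z$ change by at most $\gamma$ over distances less than $\delta$. Take a finite partition of unity $\{\chi'_i\}$ with $\chi'_i$ vanishing outside the $\delta$-ball around a point $\theta'_i$, and put $\beta(\theta):=\sum_i\chi'_i(\theta)\beta^{\theta'_i}$. For a given $\theta$, all the points $\theta'_i$ with $\chi_i'(\theta)>0$ lie in one set $O_{\theta''}$. So $\beta(\theta)$ is concentrated on $I(\theta'')$. Finally, each coordinate of $\sum_l\beta_l(\theta)z_l(\theta)$ is at most $5\gamma=\eta$. $\hfill\Box$

\bigskip
\par\noindent\textit{Proof of Lemma \ref{l5}.} The measure $\hat\MM_\alpha$ will be the unique solution of a convex program with a suitably perturbed objective.

\underline{Step 1.} Write $\MM_\alpha:=\sum_l\alpha_l\MM_l$. Take $w$ from Lemma \ref{l2} for $\sum_l\MM_l$, and put $W:=\max_l\MM_l(w)\ge1$ and $\kappa:=\eta^2/(3W^2)$. Fix continuous functions $f_1,f_2,\dots:\bY\to[0,1]$ which separate finite signed measures. Let ${\cal Q}:=[0,1]^{\mathbb N}$ carry the product topology. For $\alpha\in\Sim_L$ and $u,e\in{\cal Q}$, minimize over $\MM\in\cL$ the function
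$$H(\MM):=\sum_{i=1}^q\Big[\big(\MM(c_i)-\MM_\alpha(c_i)\big)^+\Big]^2+\kappa\Big\{\MM(w)+\sum_{n=1}^\infty2^{-n}\big[u_n\MM(f_n)+e_n\MM(f_n)^2\big]\Big\}.$$
We have $H(\MM_\alpha)\le3\kappa W^2=\eta^2$. So the minimization may be restricted to the compact set ${\cal C}:=\{\MM\in\cL:~\MM(w)\le3W^2\}$, and every minimizer satisfies the inequalities required in the lemma. Every minimizer is loop-free, because subtracting a loop strictly decreases $H$.

The function $H$ is jointly lower semicontinuous on ${\cal C}\times\Sim_L\times{\cal Q}^2$. For a fixed $\MM\in{\cal C}$, it is either identically infinite or continuous in $(\alpha,u,e)$. Therefore minimizers exist, and the set
$${\cal G}:=\{(\MM,\alpha,u,e):~\MM\mbox{ is a minimizer for }(\alpha,u,e)\}$$
is compact. If all $e_n>0$, then $H$ is strictly convex where it is finite. The minimizer is then unique, and it is continuous in $\alpha$ because $\cal G$ is compact. It remains to find $(u,e)$ with all $e_n>0$ such that, for every $\alpha$, the minimizer has degree at most $b$.

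\underline{Step 2.} For a finite set $I\subset\mathbb N$ with $s:=|I|$ and for $k\ge1$, let $Z(I,k)$ be the set of those $\MM\in{\cal C}$ for which there are balanced $\NN_1,\dots,\NN_s$ with
\begin{equation}\label{det}
|\NN_i|\le\MM\quad(i=1,\dots,s),\qquad\big|\det\big(\NN_i(f_n)\big)_{i\le s,\,n\in I}\big|\ge1/k.
\end{equation}
This set is closed. Indeed, the measures $\MM\pm\NN_i$ lie in the compact set $\{\MM'\in\cL:~\MM'(w)\le6W^2\}$, so one can pass to the limit in (\ref{det}) along a subsequence. Hence the set $B(I,k)$ of those $(u,e)$ for which, for some $\alpha$, some minimizer belongs to $Z(I,k)$ is closed: it is a projection of a compact subset of $\cal G$.

Since the functions $f_n$ separate signed measures, $\MM\in{\cal C}$ has $\dim T(\MM)\ge s$ if and only if it belongs to some $Z(I,k)$ with $|I|=s$. For minimizers, $\dim T(\MM)=\deg\MM$ by Lemma \ref{l1}(b).

\underline{Step 3.} Fix $e$ with $e_n=0$ for $n>n_0$, and put $D:=q+n_0$ and $s:=D+1$. We show that, for almost all $u$ with respect to the product Lebesgue measure, every minimizer for every $\alpha$ has degree less than $s$. The argument follows the idea of \cite{BC}. Fix $I$ with $|I|=s$, an integer $k$, and the coordinates $u_n$, $n\notin I$. By the Fubini theorem, it suffices to show that the vectors $u_I\in(0,1)^I$ with $(u,e)\in B(I,k)$ form a null set.

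Denote the functions $c_1,\dots,c_q,f_1,\dots,f_{n_0}$ by $h_1,\dots,h_D$. Let $\cL'$ consist of the measures in $\cL$ for which $w$ and all the $c_i$ are integrable. The function
\begin{equation}\label{lin}
V(y,u_I):=\inf_{\MM'\in\cL'}\Big\{\sum_{i=1}^Dy_i\MM'(h_i)+\MM'(w)+\sum_{n=1}^\infty2^{-n}u_n\MM'(f_n)\Big\}
\end{equation}
is finite and concave on $[0,\infty)^D\times(0,1)^I$. It does not depend on $\alpha$.

Suppose $\MM\in Z(I,k)$ minimizes $H$ for some $\alpha$. The derivative of $H$ at $\MM$ along the segment towards any $\MM'\in\cL'$ is nonnegative. This means that $\MM$ attains the infimum in (\ref{lin}) when the coefficient of $\MM'(c_i)$ in the first sum is $2(\MM(c_i)-\MM_\alpha(c_i))^+/\kappa$, and that of $\MM'(f_n)$ is $2^{1-n}e_n\MM(f_n)$. Call this vector of coefficients $y$. The measures $\MM\pm\NN_i$ from (\ref{det}) belong to $\cL'$ and have midpoint $\MM$, so they attain the infimum, too.

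Let $E:=\{i:~y_i>0\}$, and let $V_E$ be the restriction of $V$ to $(0,\infty)^E\times(0,1)^I$, the other coordinates of $y$ being zero. Each $\MM'$ attaining the infimum gives the supergradient
$$\big((\MM'(h_i))_{i\in E},~(2^{-n}\MM'(f_n))_{n\in I}\big)$$
of $V_E$ at $(y,u_I)$. By (\ref{det}), the superdifferential at this point has dimension at least $s$. By Proposition \ref{p2}, the points with this property form a set of Hausdorff dimension at most $|E|\le D<s$. Its projection onto $(0,1)^I$ is null. As there are finitely many sets $E$, the assertion follows.

\underline{Step 4.} For the pairs $(u,e)$ obtained in Step 3, all minimizers are loop-free and have finite degree. By the definition of $b$, their degrees are at most $b$, however large $n_0$ is. These pairs are dense in ${\cal Q}^2$. Hence the countably many closed sets $B(I,k)$ with $|I|=b+1$ are nowhere dense. So are the sets $\{e_n=0\}$. The Baire theorem provides a pair $(u,e)$ outside all of them, as required at the end of Step 1. $\hfill\Box$

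\bigskip
\par\noindent\textit{Proof of Theorem \ref{t2}.}

\underline{Step 1.} We show that the value $d_0(\cdot)$ is lower semicontinuous. Fix $\theta$ and put $c:=\sum_{j=0}^Jr^\theta_j$. There is a constant $C$ such that
\begin{equation}\label{coer}
\MM(\bY)\le C(1+\MM(c)),\qquad\MM\in\cD.
\end{equation}
Otherwise, take $\MM_n\in\cD$ with $\MM_n(c)<\infty$ and $\MM_n(\bY)\ge2^n(1+\MM_n(c))$. Their convex combination with weights proportional to $2^{-n}/(1+\MM_n(c))$ is an infinite occupation measure with finite costs, contrary to admissibility.

Let $\theta_n\to\theta$, and let $d_0(\theta_n)$ have a finite limit. Take optimal solutions $\MM_n$ for $\theta_n$, and put $\delta_n:=\max_j\|r_j^{\theta_n}-r_j^\theta\|$. Then
$$\MM_n(r^\theta_j)\le d_j(\theta_n)+\delta_n\MM_n(\bY),\qquad j=0,\dots,J.$$
Each $\MM_n(\bY)$ is finite and $\delta_n\to0$, so (\ref{coer}) implies that these masses are bounded. Proposition \ref{p1}(b) now gives a measure which is feasible for $\theta$ and has objective at most $\lim_nd_0(\theta_n)$.

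\underline{Step 2.} By Lemmas \ref{l1}(c) and \ref{l3}, each $\theta$ has an optimal finite mixture. The total costs of its components with positive weights are finite and continuous on $\Theta$. By Step 1, this mixture is an $\varepsilon/2$-solution in a neighbourhood of $\theta$. A finite partition of unity gives an $\varepsilon/2$-selection
$$\MM^0_\theta=\sum_{l=1}^L\alpha_l(\theta)\MM_l,\qquad\MM_l=\MM^{\varphi_l}\in\cD^f,$$
where $\alpha:\Theta\to\Sim_L$ and all the functions $\theta\mapsto\MM_l(r_j^\theta)$ are finite and continuous.

Suppose the Slater condition holds. Mixing an optimal solution with a strictly feasible one shows that slightly lowering the levels $d_1(\theta),\dots,d_J(\theta)$ keeps the problem admissible and raises its value by less than $\varepsilon/2$. In this case, use the optimal mixtures of the modified problems, and neighbourhoods in which they remain strictly feasible. Then $\MM^0_\theta$ satisfies the constraints strictly, with a uniform margin by compactness.

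It is now enough to construct, for any $\eta>0$, continuous families $\MM_\theta$ of the forms described in (a) and (b) with
\begin{equation}\label{goal}
\MM_\theta(r^\theta_j)\le\MM^0_\theta(r^\theta_j)+\eta,\qquad j=0,\dots,J,\quad\theta\in\Theta.
\end{equation}

\underline{Step 3.} For (a), apply Lemma \ref{l4} to $z_l(\theta):=\big(\MM_l(r_j^\theta)-\MM^0_\theta(r_j^\theta)\big)_{j=0}^J$.

For (b), fix $\delta>0$ and a finite set $\Theta_0\subseteq\Theta$ such that each $\theta$ has some $\theta'\in\Theta_0$ with $\max_j\|r_j^\theta-r_j^{\theta'}\|\le\delta$. Apply Lemma \ref{l5}, with error $\delta$, to the constant function $1$ and the functions $r_j^{\theta'}$, $\theta'\in\Theta_0$. Put $\MM_\theta:=\hat\MM_{\alpha(\theta)}$. This is a $(b+1)$-mixture by Lemma \ref{l1}(c). With $W_0:=\max_l\MM_l(\bY)$, we have
$$\MM_\theta(r_j^\theta)\le\MM_\theta(r_j^{\theta'})+\delta(W_0+\delta)\le\MM^0_\theta(r_j^\theta)+\delta W_0+\delta+\delta(W_0+\delta).$$
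For small $\delta$, this gives (\ref{goal}). $\hfill\Box$

\bigskip
\par\noindent\textit{Proof of Theorem \ref{t3}.} Put $z_\emptyset(\theta):=1$ and, for a word $\omega$ of length $|\omega|=n$,
$$z_{\omega a}(\theta):=2^nq_{n,a}(\theta)\,\MM_\theta\big([0,1]\times\{\omega\}\times\{a\}\big).$$
The set in parentheses is open and closed, so these functions are continuous. Equation (\ref{flow}) at the state $(\theta,\omega)$, in which all terms are finite, reads
\begin{equation}\label{split}
z_{\omega0}(\theta)+z_{\omega1}(\theta)=z_\omega(\theta).
\end{equation}
Suppose $t\MM_\theta^\varphi\le\MM_\theta$. Then $\MM^\varphi_\theta$ is finite. The analogous numbers for $\MM^\varphi_\theta$ satisfy (\ref{split}) with at most one nonzero term on the left, so one of them equals $1$ at each length. Hence $t\le1$, and $\theta$ belongs to the closed set
$$C_t:=\Big\{\theta:~\max_{|\omega|=n}z_\omega(\theta)\ge t\mbox{ for all }n\Big\}.$$
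These sets increase as $t$ decreases, so it suffices to prove that each $C_t$, $t>0$, has empty interior.

Suppose $C_t$ contains an open interval $U$. Put $R_n(\theta):=\sum_{|\omega|=n}z_\omega(\theta)^2$, and let $R$ be the infimum of $R_n(\theta)$ over all $n$ and $\theta\in U$. Choose $n$ and a point of $U$ at which $R_n<R+t^2/8$. Choose a word $v$ of length $n$ with $z_v\ge t$ at this point. On some open subinterval $U'\subseteq U$ we have $R_n<R+t^2/8$ and $z_v>t/2$.

For $k>n$, let ${\bf W}_k$ be the set of extensions of $v$ of length $k$. By (\ref{split}), $\sum_{\omega\in{\bf W}_k}z_\omega=z_v$, and every word of length $n$ makes a nonnegative contribution to $R_n-R_k$. Hence, on $U'$,
$$z_v^2-\sum_{\omega\in{\bf W}_k}z_\omega^2\le R_n-R_k<\frac{t^2}8<\frac{z_v^2}2.$$
It follows that at each point of $U'$ exactly one $\omega\in{\bf W}_k$ has $z_\omega>z_v/2$. The sets $\{z_\omega>z_v/2\}\cap U'$ are open and disjoint, and $U'$ is connected. So the same word $\omega$ serves on the whole of $U'$. If $a$ is its last letter, then $q_{k-1,a}$ has no zero in $U'$. But for large $k$ both $q_{k-1,0}$ and $q_{k-1,1}$ have zeros in $U'$. This contradiction completes the proof. $\hfill\Box$

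\end{document}
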